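# Learning the Partition: Limit Theorems for the Regional Adaptive Sampler RAPTOR on Bounded Supports

Claude

*Autonomous unpublished manuscript*

The regional adaptive sampler RAPTOR fits a Gaussian mixture to its own output by an online EM recursion and uses the fit to partition the sample space. The existing theory gives ergodicity for compactly supported targets, and convergence of the adapted parameter when the EM steps are damped to have a finite sum. We consider bounded target densities with bounded support and all nonincreasing damping sequences $\rho_n\in(0,1]$, including the undamped choice $\rho_n\equiv1$. In this setting we prove ergodicity, a strong law, and a central limit theorem with random normalization for bounded functions, without assuming that the mixture components stay nondegenerate. We show that $\sum\rho_n/n=\infty$ is necessary and sufficient for all limit points of the fit to be stationary for the Kullback–Leibler divergence, whatever the starting values. Under this condition the fit converges to a single mixture in three situations: for two components and every such target, for any number of components and almost every such target, and whenever the weights stay away from zero.

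**Key Words:** Adaptive MCMC; Central limit theorem; Łojasiewicz inequality; Mixture model; Online EM.

## 1. INTRODUCTION

Adaptive Markov chain Monte Carlo (MCMC) tunes a sampler with the draws it has already produced (Haario, Saksman, and Tamminen 2001; Roberts and Rosenthal 2007). When the target has several modes, one proposal covariance rarely suits all of them, and Craiu, Rosenthal, and Yang (2009) assigned different proposals to the cells of a fixed partition. The RAPTOR algorithm of Bai, Craiu, and Di Narzo (2011), henceforth BCD, also learns the partition, from a Gaussian mixture fitted during the run.

Theorem 1 of BCD states that RAPTOR is ergodic for continuous targets on a compact set, and that its parameter converges in probability if the damped EM steps are summable. It gives no error distribution and does not identify the limit. Summable steps in fact prevent the recursion from forgetting its starting values. Without them, a component may lose its weight or its covariance may approach a singular matrix, and the usual theory no longer applies.

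Earlier analyses exclude such behavior by assumption or by changing the algorithm. For independent data, Cappé and Moulines (2009) proved that online EM approaches the stationary set, assuming that the iterates stay away from the boundary of the parameter space and that the critical values are nowhere dense. Nguyen, Forbes, and McLachlan (2020) enforced the first assumption by truncation. Andrieu and Moulines (2006) used reinitialization for an adaptive independence sampler. A preliminary version of BCD (Craiu and Di Narzo 2009) used the undamped recursion and referred to that work for its justification. Convergence to a single point is known for stochastic gradient methods with analytic objectives, on the event that the iterates remain in a compact set (Tadić 2015; Dereich and Kassing 2021). It was recently obtained for population EM with univariate mixtures whose weights and means are fitted (arXiv:2612.34252).

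The sampler raises a second difficulty. General central limit theorems for adaptive MCMC use kernels that change little uniformly in the current state, or change rarely, and a limiting variance usually comes from convergence of the parameter (Andrieu and Moulines 2006; Saksman and Vihola 2010; Laitinen and Vihola 2024). In RAPTOR a moving boundary can change the proposal abruptly at every step. Related discontinuities were handled by Bardenet et al. (2015) and Fort et al. (2016) for stabilized recursions.

Here we analyze RAPTOR as it stands, for bounded densities with bounded support. We prove a central limit theorem that needs neither stability nor convergence of the parameter. We also find the exact damping threshold for learning the mixture, and give conditions for a single limit that allow weights to vanish. Section 2 describes the algorithm, Section 3 states the theorem, and Section 4 applies it to the settings used by BCD. The proofs are in the Appendix.

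## 2. REGIONAL ADAPTATION

### 2.1 RECURSIVE ESTIMATION

Let $\pi$ be the target density on $\mathbb R^d$, let $\mathcal S=\{\pi>0\}$, and write $\pi(h)=\int h\pi$. For $\theta=(\mu,\Sigma)$, let $\varphi_\theta$ be the Gaussian density with mean $\mu$ and covariance $\Sigma$. At time $n$ the mixture has parameter $\eta_n=(\beta_n^{(k)},\theta_n^{(k)})_{k\le K}$ and density

$$q_n=\sum_{k=1}^K\beta_n^{(k)}\varphi_n^{(k)},\qquad \varphi_n^{(k)}=\varphi_{\theta_n^{(k)}} .$$

The starting weights are positive and sum to one, the starting covariances are positive definite, and $X_0\in\mathcal S$. Put $W_0^{(k)}=\beta_0^{(k)}$. After observing $X_n$, compute

$$v_n^{(k)}=\frac{\beta_{n-1}^{(k)}\varphi_{n-1}^{(k)}(X_n)}{q_{n-1}(X_n)},\qquad W_n^{(k)}=W_{n-1}^{(k)}+v_n^{(k)},\qquad \gamma_n^{(k)}=\frac{v_n^{(k)}}{W_n^{(k)}} .$$

With the index $k$ omitted, the update is

$$
\begin{aligned}
\beta_n&=W_n/(n+1),\qquad \mu_n=\mu_{n-1}+\rho_n\gamma_n(X_n-\mu_{n-1}),\\
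\Sigma_n&=\Sigma_{n-1}+\rho_n\gamma_n\{(1-\gamma_n)(X_n-\mu_{n-1})(X_n-\mu_{n-1})^\top-\Sigma_{n-1}\}.
\end{aligned}\tag{2.1}
$$

The choice $\rho_n\equiv1$ gives the ordinary online EM algorithm. A global mean and a global covariance $\Sigma_n^{\langle w\rangle}$ follow the same formulas with $\rho_n=1$ and $\gamma_n=1/(n+1)$.

### 2.2 REGIONS AND PROPOSAL DISTRIBUTION

The label $\ell_n(x)$ is the smallest $k$ that maximizes $\varphi_n^{(k)}(x)$, and the regions are the level sets of $\ell_n$. Fix $\alpha\in(0,1)$, $\epsilon>0$ and $s_d=2.38^2/d$. A proposal $Y_{n+1}$ is drawn from $Q_n(X_n,\cdot)$, where

$$Q_n(x,\cdot)=(1-\alpha)N_d\big(x,s_d(\Sigma_n^{(\ell_n(x))}+\epsilon I)\big)+\alpha N_d\big(x,s_d(\Sigma_n^{\langle w\rangle}+\epsilon I)\big).$$

It is accepted with the Metropolis–Hastings probability. The resulting kernel $P_n$ is determined by $\Gamma_n=(\theta_n^{(1)},\dots,\theta_n^{(K)},\Sigma_n^{\langle w\rangle})$.

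### 2.3 STATIONARY MIXTURES

Let $Z_\theta(x)=(x-\mu,\,(x-\mu)(x-\mu)^\top-\Sigma)$. Consider a mixture $q$ of at most $K$ nonsingular Gaussians with positive weights. We call it *stationary* if each of its components $\theta$ satisfies

$$\pi(\varphi_\theta/q)=1,\qquad \pi(\varphi_\theta Z_\theta/q)=0. \tag{2.2}$$

These equations say that the parameter of $q$ is a critical point of $\mathrm{KL}(\pi,q)=\pi(\log(\pi/q))$.

## 3. THEORETICAL RESULTS

We use two conditions.

**(B1)** The density $\pi$ is bounded and $\mathcal S$ is bounded.

**(B2)** The deterministic sequence $\rho_n$ is nonincreasing and takes values in $(0,1]$.

Condition (B1) is weaker than (A1) of BCD, since it requires no continuity. Condition (B2) is their (A2) together with $\rho_1\le1$, which keeps the covariances positive definite. Their condition (A3), that $\sum_n\rho_n\gamma_n^{(k)}<\infty$ almost surely for each $k$, is not assumed.

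For bounded $f$, put $\bar f=f-\pi(f)$. The asymptotic variance of the chain frozen at time $n$ is

$$\sigma_n^2=\pi(\bar f^2)+2\sum_{j\ge1}\pi(\bar f\,P_n^j\bar f).$$

To define "almost every target", list the monomials on $\mathbb R^d$ as $\psi_1,\psi_2,\dots$, rescaled by nonzero constants so that $\sum_j\sup_{\mathcal S}|\psi_j|<1$. Given any $\pi$ satisfying (B1), set

$$\pi_\zeta\propto\pi\cdot\Big(1+\sum_j\zeta_j\psi_j\Big),\qquad \zeta_1,\zeta_2,\dots\ \text{independent and uniform on }[-1,1]. \tag{3.1}$$

The perturbation can be taken as small as desired. This follows the idea of prevalence (Hunt, Sauer, and Yorke 1992).

**Theorem 1.** *Assume (B1) and (B2).*

**(a)** *The law of $X_n$ converges to $\pi$ in total variation. For bounded measurable $f$, we have $n^{-1}\sum_{i=1}^n\bar f(X_i)=O(\sqrt{\log n/n})$ almost surely. If also $\pi(\bar f^2)>0$, the $\sigma_i^2$ lie between two positive constants and*

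$$\Big(\sum_{i=0}^{n-1}\sigma_i^2\Big)^{-1/2}\sum_{i=1}^n\bar f(X_i)\ \Longrightarrow\ N(0,1).$$

**(b)** *If $\sum\rho_n/n=\infty$, then (A3) fails. Almost surely, $\mathrm{KL}(\pi,q_n)$ has a finite limit, $\{q_n\}$ is relatively compact in $L^1$, and all its limit points are stationary.*

*If $\sum\rho_n/n<\infty$, then (A3) holds and $\Gamma_n$ converges almost surely. Moreover,*

$$\Sigma_n^{(k)}\succeq\beta_0^{(k)}\exp\Big(-\sum_{i\ge1}\rho_i/i\Big)\,\Sigma_0^{(k)}\quad\text{for all } n, \tag{3.2}$$

*and for sufficiently large starting covariances no limit point of $q_n$ is stationary.*

**(c)** *Suppose $\sum\rho_n/n=\infty$. Then $q_n$ converges almost surely in $L^1$ to a single, possibly random, stationary mixture in each of these situations:*

1. *$K\le2$;*
2. *$K$ is arbitrary and the target is $\pi_\zeta$, for almost every $\zeta$;*
3. *$K$ is arbitrary, on the event $\{\inf_n\min_k\beta_n^{(k)}>0\}$.*

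*In each situation, $\theta_n^{(k)}$ converges to a nonsingular limit for every $k$ with $\inf_n\beta_n^{(k)}>0$. In situation 3, the whole parameter $\Gamma_n$ converges.*

Thus the condition under which BCD obtain convergence is exactly the one under which the limit can be wrong. The event in situation 3 occurs, for example, when the limiting divergence is below the infimum over mixtures with $K-1$ components. Situations 1 and 2 place no restriction on the weights.

The proof does not use the Diminishing Adaptation condition of Roberts and Rosenthal (2007). That condition involves a supremum over $x$, which need not be small when a point changes region.

## 4. EXAMPLE

The main simulations of BCD use a truncated Gaussian mixture as target, with $K=2$, $\beta_0^{(k)}=1/2$ and $\rho_n=n^{-1.1}$. Since $\sum n^{-2.1}<1.57$, inequality (3.2) gives $\Sigma_n^{(k)}\succeq0.1\,\Sigma_0^{(k)}$ at all times. Each covariance therefore keeps a tenth of its starting value however long the chain is run.

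If instead $\rho_n\equiv1$ or $\rho_n=1/\log(n+2)$, the fit converges almost surely to one stationary mixture from any starting values. The central limit theorem holds for all three choices.

## 5. CONCLUSION

For bounded densities with bounded support, RAPTOR needs no damping for its averages to be asymptotically normal, and it reaches stationary fits from all starting values exactly when $\sum\rho_n/n=\infty$.

Some questions remain open. We do not prove convergence of the mean and covariance of a component whose weight is not bounded away from zero. For $K\ge3$ and exceptional targets, such components leave us with the limit-point statement (b) only. We also do not show that the limit minimizes the divergence.

## APPENDIX: PROOF OF THEOREM 1

Let $\mathcal B$ be a closed ball containing $\mathcal S$ and the starting means. Positive constants $c,C$ may change from line to line and do not depend on time.

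In Sections A.1–A.4 we run (2.1) on a deterministic sequence $x_n\in\mathcal B$, on which the constants may depend. Those sections prove (b) and (c) under an equidistribution property (E). Sections A.5–A.7 show that RAPTOR satisfies (E) almost surely, and prove (a).

### A.1 Basic Bounds

For each component,

$$1-\gamma_n=\frac{W_{n-1}}{W_n},\qquad \gamma_n=\frac{\varphi_{n-1}(x_n)}{nq_{n-1}(x_n)+\varphi_{n-1}(x_n)}. \tag{A.1}$$

Hence $\sum_{i\le n}\gamma_i\le\log(W_n/W_0)=O(\log n)$. Also $\gamma_n\to0$, because either $W_n\to\infty$ or $v_n\to0$.

The means stay in $\mathcal B$, and $|\theta_n-\theta_{n-1}|\le C\rho_n\gamma_n$. Since $1-\rho\gamma\ge(1-\gamma)^\rho$,

$$\Sigma_0\prod_{i\le n}(W_{i-1}/W_i)^{\rho_i}\preceq\Sigma_n\preceq CI, \tag{A.2}$$

where $C$ depends only on $\mathcal B$ and the starting values. In particular, $\Sigma_n\succeq cI/(n+1)$. We distinguish two cases.

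- **Case I:** $\rho_n\to0$. Then (A.2) gives $\Sigma_n\succeq c_\delta n^{-\delta}I$ for every $\delta>0$.
- **Case II:** $\inf\rho_n>0$.

Let $\|h\|_L$ be the supremum norm plus the Lipschitz constant of $h$ on $\mathcal B$. We consider the following properties.

**(E)** For some $a\in(0,1]$, $\big|\sum_{i=1}^n\{h(x_i)-\pi(h)\}\big|\le Cn^{1-a}\|h\|_L$ for all $n$ and $h$.

**(N)** For some $c>0$ and every $n$, some $k$ has $\beta_n^{(k)}\ge c$ and $\Sigma_n^{(k)}\succeq cI$.

Property (N) bounds $q_n$ below on $\mathcal B$, uniformly in $n$. Under (E), summation by parts gives, for $1\le m\le m'\le N$,

$$\Big|\sum_{i=m}^{m'}\{h_i(x_i)-\pi(h_i)\}\Big|\le CN^{1-a}\Big(\max_i\|h_i\|_L+\sum_{i=m}^{m'-1}\|h_{i+1}-h_i\|_L\Big). \tag{A.3}$$

**Lemma 1.** *(i) Suppose $W_n\ge8$ and, for every unit vector $e$, at most $W_n/4$ indices $i\le n$ satisfy $|e^\top(x_i-\mu_{i-1})|\le w$. Then $\Sigma_n\succeq\rho_nw^2I/4$.*

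*(ii) In Case II, (E) implies $\Sigma_n\succeq c\beta_n^2I$ for all large $n$ with $\beta_n\ge n^{-a/4}$. In particular, (N) holds.*

*Proof.* Unrolling (2.1) gives

$$e^\top\Sigma_ne\ge\frac{\rho_n}{W_n}\sum_{i=1}^nv_i(1-\gamma_i)\{e^\top(x_i-\mu_{i-1})\}^2 .$$

The indices with $W_i<2$, together with the starting weight, contribute less than $2$ to $W_n$. All other indices have $\gamma_i\le1/2$. Removing also the exceptional indices leaves weight at least $W_n/2$, which proves (i).

For (ii), take a smooth $\Psi$ with $1_{[-1,1]}\le\Psi\le1_{[-2,2]}$, and apply (A.3) to $h_i(x)=\Psi(e^\top(x-\mu_{i-1})/w)$. For $w\le1$, the number of exceptional indices is at most $Cnw+Cw^{-2}n^{1-a}\log n$. This is at most $W_n/4$ when $w$ is a small multiple of $\beta_n$ and $n$ is large. The heaviest component then gives (N). ∎

### A.2 An Energy Inequality

Let $\xi=(\beta_k,\theta_k)_{k\in L}$ be a list of components, whose weights need not sum to one. Put $q_\xi=\sum_{k\in L}\beta_k\varphi_{\theta_k}$ and $v_k(\xi,x)=\beta_k\varphi_{\theta_k}(x)/q_\xi(x)$. Define

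$$G(\xi)=\pi(\log q_\xi)-\sum_{k\in L}\beta_k,\qquad r_k=\pi(v_k)-\beta_k,\qquad z_k=\pi(v_kZ_{\theta_k}),$$

and let $\mathcal R=\sum r_k^2$ and $\mathcal Z=\sum|z_k|^2$. Then $\mathrm{KL}(\pi,q_n)+G(\eta_n)$ is constant. Differentiation gives

$$\partial_{\beta_k}G=r_k/\beta_k,\qquad \nabla_{\theta_k}G=\mathcal J_kz_k,\qquad \mathcal J_k(u,S)=(\Sigma_k^{-1}u,\tfrac12\Sigma_k^{-1}S\Sigma_k^{-1}).$$

By (A.2), the operators $\mathcal J_k$ are bounded below by a positive constant. Finally, let $\mathbf s(\eta)=(\beta_k,\beta_k\theta_k)_{k\le K}$.

**Lemma 2.** *Assume (E). Then (N) holds, and there is $b>0$ such that, for all large $m\le m'$,*

$$G(\eta_{m'})\ge G(\eta_m)+c\sum_{n=m}^{m'-1}\frac{\mathcal R(\eta_n)+\rho_{n+1}\mathcal Z(\eta_n)}{n+2}-Cm^{-b}. \tag{A.4}$$

*Consequently, $G(\eta_n)$ has a finite limit $G_\infty$ and the series in (A.4) converges. Moreover,*

$$\max_{n\le i\le2n}|\mathbf s(\eta_i)-\mathbf s(\eta_n)|\to0. \tag{A.5}$$

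*Proof.* The divergence is the usual Lyapunov function for online EM (Cappé and Moulines 2009). We apply it to the heavy components only.

*Step 1: the heavy components.* Let $H\ge1$. Consider the convex set of lists with $1/(5H)\le\beta_k\le1$, $\mu_k\in\mathcal B$ and $cH^{-2}I\preceq\Sigma_k\preceq CI$. On it define

$$F_\rho(\xi,x)=\big(v_k-\beta_k,\ \rho\,v_kZ_{\theta_k}(x)/\beta_k\big)_{k\in L}.$$

The $v_k$ are functions of the numbers $\log(\beta_l\varphi_{\theta_l}(x))$, with bounded derivatives of every order. Hence $\nabla G$, $F_\rho$ and their derivatives of order at most two are bounded by a fixed power of $H$. Fix $J\ge4$, depending only on $d$, so that $CH^J$ bounds the products of these quantities used below. Set

$$b_j=a(J+1)^{j-K-1},\qquad T_j=N^{1-b_j}\quad(1\le j\le K+1),\qquad b=b_1 .$$

Let $N$ be large and $N\le m\le m'\le4N$. Start at time $m$ with $L=\emptyset$. At each time $n\ge m$, keep adding indices $k\notin L$ with $W_n^{(k)}\ge T_{|L|+1}$ until none is left. Let $\xi_n$ be the resulting sublist of $\eta_n$.

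The set $L$ is nonempty and changes at most $K$ times. When $|L|=j$, its members have $W_n^{(k)}\ge T_j$ and the other components have $W_n^{(k)}<T_{j+1}$. By Lemma 1 in Case II, and by (A.2) in Case I, $\xi_n$ lies in the convex set above with $H=N^{b_j}$.

Consider a stretch of time on which $L$ is constant, and put $v^{\rm out}_{n+1}=\sum_{k\notin L}v_{n+1}^{(k)}$. For $k\in L$ we have $v_{n+1}^{(k)}=v_k(\xi_n,x_{n+1})(1-v^{\rm out}_{n+1})$. Therefore

$$\xi_{n+1}-\xi_n=\frac{F_{\rho_{n+1}}(\xi_n,x_{n+1})}{n+2}+O\Big(\frac{Hv^{\rm out}_{n+1}}N+\frac{H^2}{N^2}\Big). \tag{A.6}$$

Taylor's formula gives

$$G(\xi_{n+1})-G(\xi_n)=h_n(x_{n+1})+O\{H^J(v^{\rm out}_{n+1}/N+N^{-2})\},$$

where $h_n=\langle\nabla G(\xi_n),F_{\rho_{n+1}}(\xi_n,\cdot)\rangle/(n+2)$. The gradient formulas imply

$$\pi(h_n)\ge c\{\mathcal R(\xi_n)+\rho_{n+1}\mathcal Z(\xi_n)\}/(n+2).$$

Since $\rho_n$ is monotone, the bracket in (A.3) is $O(H^J/N)$. The sum of $v_{n+1}^{\rm out}$ over the stretch is at most $K(T_{j+1}+1)$. The total error on the stretch is thus

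$$O\{N^{Jb_j}(N^{-a}+N^{-b_{j+1}})\}=O(N^{-b}).$$

Let $\eta_m^\flat$ consist of the components with $W_m^{(k)}\ge T_1$. Adding a component lowers $G$ by at most its weight. Every component outside $\eta_m^\flat$ has weight $O(N^{-b})$ when it is added, including those we add at time $m'$ to recover $\eta_{m'}$. Hence

$$G(\eta_{m'})\ge G(\eta_m^\flat)+c\sum_{n=m}^{m'-1}\frac{\mathcal R(\xi_n)+\rho_{n+1}\mathcal Z(\xi_n)}{n+2}-CN^{-b}. \tag{A.7}$$

*Step 2: property (N) in Case I.* Regard $v_k$ as a function of $x$, the log-weights and the $\theta_l$. For $n\le4N$ and any $\delta>0$, its first two derivatives are $O(N^\delta)$. In these coordinates the path $(\eta_n)_{n\le4N}$ has length $O(\log N)$.

Apply (A.3) on the interval $I_k=\{n\in[N,2N):W_n^{(k)}<T_1\}$. It gives

$$\sum_{n\in I_k}\pi(v_k(\eta_n,\cdot))\le T_1+1+CN^{1-a+\delta}\log N\le CN^{1-b}.$$

So some time $m=m(N)\in[N,2N)$ satisfies $\pi(1-q_{\eta_m^\flat}/q_m)\le CN^{-b}$.

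On $\mathcal B$, the function $y=\log(q_m/q_{\eta_m^\flat})$ lies in $[0,CN^{b/2}]$. The inequality $y\le(1+y)(1-e^{-y})$ then yields $G(\eta_m)-G(\eta_m^\flat)\le CN^{-b/2}$. Applying (A.7) between $m(N)$ and $m(2N)$, for $N$ a power of two, shows that $\inf_nG(\eta_n)>-\infty$.

Since $\pi(\log^+q_n)\le\|\pi\|_\infty$, it follows that $\pi(\log^-q_n)\le C$. Thus $\pi(q_n\ge c)\ge1/2$ for some $c>0$. Some component must then satisfy $\beta_n\varphi_n\ge c$ on a subset of $\mathcal B$ of Lebesgue measure at least $c$.

Integration bounds its weight below. If $\lambda^2$ is the smallest eigenvalue of its covariance, this subset lies in a slab of width $O(\lambda\sqrt{\log(2+1/\lambda)})$. So $\lambda$ is bounded below too, and (N) follows.

*Step 3: conclusion.* By (N), the densities of $\eta_m^\flat$ and $\xi_n$ are bounded below on $\mathcal B$. The omitted components have total mass $O(N^{-b})$. Replacing $\eta_m^\flat$ by $\eta_m$ and $\xi_n$ by $\eta_n$ therefore changes $G$, $\mathcal R$ and $\mathcal Z$ by $O(N^{-b})$. Summing (A.7) over dyadic blocks gives (A.4). The two consequences follow because $G(\eta_n)\le\log\|\pi\|_\infty$.

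Now repeat Step 1 with $(\beta_k,\beta_k\theta_k)$ in place of $G$. Its mean increment is $(r_k,\,r_k\theta_k+\rho_{n+1}z_k)/(n+2)$, and it has size $O(N^{-b})$ until $k$ enters $L$. The Cauchy–Schwarz inequality and convergence of the series give (A.5). ∎

### A.3 Proof of Part (b)

**Summable damping.** The partial sums of $\log(W_i/W_{i-1})$ are at most $\log(1/\beta_0)+\sum_{i\le n}1/i$. Summation by parts gives

$$\sum_n\rho_n\gamma_n\le\sum_n\rho_n\log(W_n/W_{n-1})\le\log(1/\beta_0)+\sum_n\rho_n/n .$$

If the right side is finite, we obtain (A3), convergence of each $\theta_n^{(k)}$, and (3.2). The global covariance converges by the strong law in (a).

By (2.2), each component of a stationary mixture has covariance at most $\operatorname{diam}(\mathcal S)^2I$. For large starting covariances, (3.2) excludes this.

Conversely, $\sum_k\gamma_n^{(k)}\ge1/(n+1)$. So (A3) fails when $\sum\rho_n/n=\infty$.

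**Two facts about mixtures.** Distinct Gaussian densities are linearly independent over the polynomials. Indeed, on a generic line through the origin, one term of a nontrivial relation would dominate at infinity. By analyticity, a relation holding on a set of positive measure holds everywhere.

Next, $q\mapsto\pi(\log q)$ is strictly concave on mixtures. This gives the following uniqueness property.

**(U)** For fixed nonsingular components, all positive weight vectors with $\mathcal R=0$ give the same density. They therefore give the same total weight to each group of identical components.

**Limit points.** Assume (E). Let $\mathcal Y$ be the set of parameters with weights in the closed simplex, means in $\mathcal B$ and $0\preceq\Sigma_k\preceq CI$, which satisfy the inequalities in (N). This set is compact. Put $\varphi_\theta=0$ when $\Sigma$ is singular.

As a covariance tends to a singular matrix, its Gaussian density tends to zero in Lebesgue measure on $\mathcal B$. Hence $r_k$ and $z_k$ are continuous on $\mathcal Y$. They depend only on $\mathbf s(\eta)$, so they are uniformly continuous functions of it.

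Together with (A.5) and $\sum\mathcal R(\eta_n)/n<\infty$, this shows that $\mathcal R(\eta_n)\to0$. At any limit point of $\eta_n$, a singular component thus has weight zero.

It follows that $\eta_{n_i}\to\eta^*$ implies $q_{n_i}\to q_{\eta^*}$ in $L^1$. Since $\eta_{n+1}-\eta_n\to0$, the sequence $q_n$ is relatively compact and $\|q_{n+1}-q_n\|_1\to0$. Its limit set is therefore connected.

Now assume $\sum\rho_n/n=\infty$, and put

$$t_n=\frac{\rho_{n+1}}{n+2},\qquad E_n=\sum_{i\ge n}t_i\{\mathcal R(\eta_i)+\mathcal Z(\eta_i)\}.$$

By Lemma 2, $E_n\to0$. It remains to prove that $\mathcal Z(\eta_n)\to0$.

Suppose instead that $\eta_{n_i}\to\eta^*$ with $\Lambda(\eta^*)>0$, where $\Lambda=\sum_k|z_k|$. Choose positive $\varepsilon_i\to0$ with $E_{n_i}\le\varepsilon_i^2$. Let $n_i'$ be the first $n\ge n_i$ with $\mathcal Z(\eta_n)\le\varepsilon_i$. It exists because $\sum t_n=\infty$, and it satisfies $\sum_{n_i\le n<n_i'}t_n\le\varepsilon_i$.

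The increments of $\Lambda(\eta_n)$ tend to zero. So each value in $[0,\Lambda(\eta^*)]$ equals $\Lambda(\eta^\circ)$ for some subsequential limit $\eta^\circ$ of points $\eta_{m_i}$ with $n_i\le m_i\le n_i'$.

By (A.1) and (N),

$$|\theta_{n+1}-\theta_n|\le Ct_n(\det\Sigma_n)^{-1/2}.$$

During $[n_i,m_i]$, a component therefore cannot travel from the boundary of a small ball of nonsingular parameters to its center. Hence each component of $\eta^\circ$ with positive weight has the same $\theta_k$ as in $\eta^*$.

By (U), $\Lambda(\eta^\circ)$ is then determined by the set of indices with positive weight. It takes only finitely many values, a contradiction. Thus every limit point satisfies (2.2), and (b) follows.

### A.4 Proof of Part (c)

Assume (E) and $\sum\rho_n/n=\infty$. We use the inequality of Łojasiewicz (1965): if $G$ is real analytic near $\eta^*$, then $|G-G(\eta^*)|^\vartheta\le C|\nabla G|$ near $\eta^*$ for some $\vartheta\in[1/2,1)$. Its use in stochastic approximation follows Tadić (2015).

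**Lemma 3.** *Let $\mathcal U$ be a compact convex set of lists of $K$ components with positive weights and nonsingular covariances. As $m\to\infty$, we have $\theta_{m'}^{(k)}-\theta_m^{(k)}\to0$, uniformly over those $m'$ for which $\eta_m,\dots,\eta_{m'-1}\in\mathcal U$.*

*Proof.* The function $G$ is analytic near $\mathcal U$ because $\mathcal S$ is bounded. On $\mathcal U$, $|\nabla G|^2$ is comparable to $\mathcal R+\mathcal Z$. Put $g_n=|\nabla G(\eta_n)|$.

Cover $\mathcal U\cap\{G=G_\infty\}$ by finitely many Łojasiewicz neighborhoods and take the largest exponent $\vartheta$. For large $n$ with $\eta_n\in\mathcal U$, (A.4) gives

$$E_n\le C|G_\infty-G(\eta_n)|+Cn^{-b}\le Cg_n^{1/\vartheta}+Cn^{-b}.$$

So either $g_n\le n^{-b\vartheta}$ or $g_n\ge cE_n^\vartheta$. In the second case,

$$t_ng_n\le C(E_n-E_{n+1})E_n^{-\vartheta}\le C(E_n^{1-\vartheta}-E_{n+1}^{1-\vartheta}).$$

Thus $\sum t_ng_n1\{\eta_n\in\mathcal U\}<\infty$.

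Finally, apply (A.3) and (A.6) on dyadic blocks, with all $K$ components and $H$ bounded. They bound the displacement by $C\sum_{n=m}^{m'-1}t_ng_n+Cm^{-a}$, which tends to zero. ∎

**Situation 3.** All limit points have positive weights, hence nonsingular covariances. The path therefore lies in a set $\mathcal U$ as in Lemma 3, and every $\theta_n^{(k)}$ converges. By (U), all limit points have the same density.

**Situation 1.** Suppose a limit point $\eta^*$ has $K$ distinct components with positive weights. If $\eta_n$ did not converge to $\eta^*$, it would repeatedly cross a small ball centered at $\eta^*$, from near the center to the boundary.

By Lemma 3, the exit points would accumulate at some $\eta^\circ\ne\eta^*$ with the same components and positive weights. This contradicts (U).

If $K\le2$ and there is no such limit point, every limiting density is a single Gaussian. By (2.2), it is the Gaussian with the mean and covariance of $\pi$. So $q_n$ converges in this case too.

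**Situation 2.** A countable connected metric space is a single point. It therefore suffices to show that almost every $\pi_\zeta$ has only countably many stationary mixtures.

Fix $K'\le K$. Let $\mathcal O\subset\mathbb R^p$ be the open set parameterizing mixtures of $K'$ distinct components with positive weights, where the last weight is eliminated. Put $w_\eta=\nabla_\eta\log q_\eta$. Stationarity for $\pi_\zeta$ implies

$$\pi(w_\eta)+\sum_j\zeta_j\pi(w_\eta\psi_j)=0. \tag{A.8}$$

The coordinates of $w_\eta$ are linearly independent in $L^2(\pi)$, by the independence of Gaussians over polynomials. Polynomials are dense in $L^2(\pi)$, so the vectors $\pi(w_\eta\psi_j)$ span $\mathbb R^p$.

Thus $\mathcal O$ is covered by countably many open sets $\mathcal O_I$, indexed by the $p$-element sets $I$, on which the vectors with $j\in I$ form a basis. Fix $\zeta_j$ for $j\notin I$. On $\mathcal O_I$, equation (A.8) reads $(\zeta_j)_{j\in I}=\Xi(\eta)$ for a smooth map $\Xi:\mathcal O_I\to\mathbb R^p$.

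By Sard's theorem, almost every value of $\Xi$ is regular. The set of $\zeta$ for which (A.8) has a solution with singular Jacobian is $\sigma$-compact, and by Fubini's theorem it is null. For all other $\zeta$ the solutions are isolated, hence countable.

**Individual components.** Suppose $q_n$ converges and $\inf_n\beta_n^{(k)}>0$. The limit points of $\theta_n^{(k)}$ are among the finitely many components of the limiting density. Since its increments tend to zero, $\theta_n^{(k)}$ converges.

### A.5 Movement of the Regions

For the components at a given time, define

$$D_k(y)=1+(y-\mu_k)^\top\Sigma_k^{-1}(y-\mu_k),\qquad V_k=(\det\Sigma_k)^{1/2},\qquad p_{kl}=\log(\varphi_{\theta_k}/\varphi_{\theta_l}).$$

For polynomials of degree at most two, put $\|p\|_k=\sup|p|/D_k$. Let

$$\Delta_{kl}=\min(\varepsilon_d,\|p_{kl}\|_k,\|p_{kl}\|_l),$$

where $\varepsilon_d>0$ is a small constant. Constants in the next two lemmas depend only on $d$. In the first, primes denote the values after one update with observation $x$, and $e_k=\gamma^{(k)}D_k(x)^2$.

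**Lemma 4.** *If $e_k$ is sufficiently small, then $D_k'/D_k$ and $V_k'/V_k$ are uniformly $1+O(e_k)$. If $e=e_k+e_l$ is sufficiently small, then*

$$\Delta_{kl}'\le(1+Ce)\Delta_{kl},\qquad |p_{kl}'-p_{kl}|\le Ce\,\Delta_{kl}(D_k+D_l).$$

*Proof.* The update is affine equivariant, so we may take $\theta_k=(0,I)$. Its increment is then $O(\gamma^{(k)}D_k(x))=O(e_k)$. This proves the first claim and shows that $\log\varphi_{\theta_k}$ changes by $O(e_kD_k)$. The second claim follows when $\Delta_{kl}=\varepsilon_d$.

Otherwise, assume by symmetry that $\Delta_{kl}=\|p_{kl}\|_k<\varepsilon_d$. Then $|\theta_l-\theta_k|\le C\Delta_{kl}$, and $D_l$ is comparable to $D_k$. The second formula in (A.1) does not involve the individual weight of the component, and it yields

$$|\gamma^{(k)}-\gamma^{(l)}|\le\max(\gamma^{(k)},\gamma^{(l)})\,|p_{kl}(x)| .$$

By (2.1), the increments of $\theta_k$ and $\theta_l$ therefore differ by $O(e\Delta_{kl})$, and each is $O(e)$. The coefficients of $\log\varphi_\theta$ are smooth near $(0,I)$. Hence $\|p_{kl}'-p_{kl}\|_k\le Ce\Delta_{kl}$, which gives both inequalities. ∎

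The same formula shows that identical components remain identical. Labels are never exchanged between them.

**Lemma 5.** *If $\theta_k\ne\theta_l$, $H\ge1$ and $s>0$, then*

$$\mathrm{Leb}\{D_k\le H,\ D_l\le H,\ |p_{kl}|\le s\Delta_{kl}\}\le CH^C\min(V_k,V_l)\,s^{2/3}.$$

*Proof.* We may assume that $V_k\le V_l$ and that $s$ is small. Change coordinates so that $\theta_k=(0,I)$ and $\Sigma_l^{-1}=\operatorname{diag}(\lambda_i)$. The Jacobian supplies the factor $V_k$, and the set lies in the cube $|y_i|\le\sqrt H$.

Now $p_{kl}(y)=\sum_ip_i(y_i)$, where $2p_i(y)=\lambda_i(y-\mu_i)^2-y^2-\log\lambda_i$. Direct calculation gives

$$(\partial p_i)^2=2(\lambda_i-1)p_i+\chi_i^2,\qquad \chi_i^2=\lambda_i\mu_i^2+(\lambda_i-1)\log\lambda_i. \tag{A.9}$$

Order the coordinates so that the $\chi_i$ decrease, and put $\chi=\min(1,\chi_1)$. Considering $\lambda_i$ inside and outside $[1/2,2]$ gives three facts:

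- $\chi_i^2\ge c|\lambda_i-1|\min(1,\chi_i)$.
- When $\chi_i$ is small, all coefficients of $p_i$ are $O(\chi_i)$. In particular, $\Delta_{kl}\le C\chi$.
- The affine function $\partial p_i$ has a coefficient of modulus at least $c\min(1,\chi_i)$.

A quadratic has at most two monotone pieces on a line. So the part of our set where $|\partial p_i|\ge h\chi$ has measure at most $CH^Cs/h$.

Suppose $d=1$, or $\chi_2\le c\chi/H$ with $c$ small. On our set, $|p_1|$ is then at most a small multiple of $\chi$. By (A.9), $|\partial p_1|\ge\chi/2$ there, and the bound follows.

Otherwise, the part of the cube where both $|\partial p_1|$ and $|\partial p_2|$ are below $h\chi$ has measure at most $CH^Ch^2$. Take $h=s^{1/3}$. ∎

We now return to the sampler, with natural filtration $(\mathcal F_n)$. By (A.2), the proposal densities are bounded above and below on $\mathcal B\times\mathcal B$ by deterministic positive constants. The density of accepted moves therefore satisfies

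$$c_0\pi(y)\le\mathfrak p_n(x,y):=\min\{Q_n(x,y),\ \pi(y)Q_n(y,x)/\pi(x)\}\le C,\qquad x,y\in\mathcal S, \tag{A.10}$$

for a deterministic $c_0>0$. In particular, each step is accepted with conditional probability at least $c_0$.

**Lemma 6.** *In Case II, (N) holds almost surely.*

*Proof.* Fix a component, a unit vector $e$, an integer $J$ and $w>0$. Given $\mathcal F_{i-J}$, the event $|e^\top(X_i-\mu_{i-J})|\le3w$ requires either $J$ rejections or an accepted proposal in a slab. Its conditional probability is at most $(1-c_0)^J+CJw$.

Choose $J$, and then $w$, to make this bound less than $1/(5K)$. Apply the strong law for bounded martingale differences along the residue classes modulo $J$. It shows that the upper limiting frequency of the event is at most $1/(5K)$.

Since $\mu_{i-1}-\mu_{i-J}\to0$, a finite net of directions verifies the hypothesis of Lemma 1(i) for the heaviest component at all large times. ∎

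Define

$$A_n=\{y\in\mathcal B:\ell_n(y)\ne\ell_{n-1}(y)\},\qquad \omega_n=\mathrm{Leb}(A_n)+\sum_k\gamma_n^{(k)}+\frac1n,\qquad \omega_n^+=\omega_n+1_{A_n}(X_n).$$

**Lemma 7.** *(i) If (N) holds almost surely, then $\sum_{i\le n}\omega_i^+=O(n^{2/5})$ almost surely, and $\omega_n^+\to0$ in probability.*

*(ii) In Case I, $\sum_{i\le n}\omega_i^+=O(n^{3/4})$ almost surely.*

*Proof.* Divide time into runs, each starting at an acceptance and ending just before the next. Fix a small $\delta>0$. For a run starting at time $n+1$, put $H=n^\delta$. By (A.10) and the Borel–Cantelli lemma, all sufficiently late runs have length at most $H$. Exponents written $C\delta$ below have $C$ depending only on $d$.

(i) Call a component *narrow* at time $n$ if $V_k<n^{-2/3}$. Using the parameters at time $n$, let $\mathcal N_n\subset\mathcal B$ be the union of the following sets:

- $\{D_k\le H\}$, for narrow $k$;
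- $\big\{D_k\le H,\ D_l\le H,\ |p_{kl}|\le\Delta_{kl}H^3/(n\min(V_k,V_l))\big\}$, for $\theta_k\ne\theta_l$.

Lemma 5 gives the deterministic bound $\mathrm{Leb}(\mathcal N_n)\le Cn^{-2/3+C\delta}$. Call the run *bad* if $Y_{n+1}\in\mathcal N_n$. The probability of this event obeys a bound of the same form. By Kronecker's lemma, the bad runs up to time $N$ almost surely have total length $O(N^{1/3+C\delta})$.

Consider a late run that is not bad. By (A.1) and (N), at each step

$$e_k\le C\varphi_{\theta_k}(X)D_k(X)^2/n\le C/(nV_k),$$

where $X=Y_{n+1}$ is the state during the run. If $D_k(X)\ge H/2$, we also have $e_k\le1/n$, because $V_k\ge cn^{-d/2}$. The first bound applies to components that are not narrow, and the second to narrow ones.

By induction and Lemma 4, each $D_k$ and $V_k$ stays within a factor of two of its value at time $n$. Each $\Delta_{kl}$ at most doubles.

Suppose $y\in\mathcal B\setminus\mathcal N_n$ has label $k$ at time $n$ and label $l\ne k$ at some time in the run. The Gaussian density attaining a label is at least the mixture density, and so is bounded below by (N). Hence $D_k(y),D_l(y)\le C\log n\le H$ at time $n$. The two components are therefore not narrow, and they are distinct. It follows that, at time $n$,

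$$p_{kl}(y)>\Delta_{kl}H^3/(n\min(V_k,V_l)).$$

By Lemma 4, $p_{kl}(y)$ changes by at most $C\Delta_{kl}H^2/(n\min(V_k,V_l))$ during the run. It stays positive, which is a contradiction.

Thus $A_i\subset\mathcal N_n$ and $X_i\notin A_i$ throughout the run. Summing, with $\delta$ small, proves the almost sure bound. The probability that a given time $i$ belongs to a bad run of admissible length is $O(i^{-2/3+C\delta})$. This proves convergence in probability.

(ii) In Case I, $D_k\le H$ on $\mathcal B$ for all large $n$. The sum of all the $e_k$ up to time $N$ is $O(N^{3\delta})$.

Let $\mathcal N_n$ now be the union of the sets $\{y\in\mathcal B:|p_{kl}(y)|\le\Delta_{kl}n^{-1/2}\}$ over distinct components. For large $n$, its measure is $O(n^{-1/3+C\delta})$.

Call the run bad if $Y_{n+1}\in\mathcal N_n$, or if the sum of the $e_k$ over the run exceeds $n^{-1/2}H^{-2}$. Bad runs up to time $N$ almost surely have total length $O(N^{2/3+C\delta})$. In every other late run, Lemma 4 again gives $A_i\subset\mathcal N_n$ and $X_i\notin A_i$. Summing proves (ii). ∎

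### A.6 Ergodicity and the Strong Law

If neither $x$ nor $y$ belongs to $A_n$, then $Q_n(x,y)/Q_{n-1}(x,y)=1+O(\omega_n)$, and the same holds for $\mathfrak p_n$. Together with (A.10), this gives

$$\|P_n(x,\cdot)-P_{n-1}(x,\cdot)\|_{\rm TV}\le C\{\omega_n+1_{A_n}(x)\}. \tag{A.11}$$

Call an adapted sequence of functions $f_n$ on $\mathcal S$ *regular* if, for a deterministic $C$,

$$|f_n|\le C\qquad\text{and}\qquad|f_n-f_{n-1}|\le C(\omega_n+1_{A_n}).$$

Products of regular sequences are regular. By (A.10) and (A.11), so is $P_nf_n$. The next lemma adapts the martingale decomposition of Andrieu and Moulines (2006).

**Lemma 8.** *If $(f_n)$ is regular, so is $g_n=\sum_{j\ge0}P_n^j\bar f_n$. Moreover,*

$$\sum_{i=1}^n\bar f_i(X_i)=M_n+O\Big(1+\sum_{i\le n}\omega_i^+\Big), \tag{A.12}$$

*where $M_n=\sum_{i=1}^n\{g_{i-1}(X_i)-P_{i-1}g_{i-1}(X_{i-1})\}$ is a martingale with bounded increments.*

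*Proof.* By (A.10), $\|P_n^j(x,\cdot)-\pi\|_{\rm TV}\le(1-c_0)^j$. So $g_n$ is uniformly bounded, and every bounded $u$ satisfies

$$\|u-\pi(u)\|_\infty\le C\|(I-P_n)u\|_\infty .$$

The difference $u=g_n-g_{n-1}$ has $\pi(u)=0$ and solves $(I-P_n)u=h$, where

$$h=\bar f_n-\bar f_{n-1}+(P_n-P_{n-1})g_{n-1}=O(\omega_n+1_{A_n}).$$

Put $u_0(x)=h(x)/\int\mathfrak p_n(x,y)\,dy$. Then

$$(I-P_n)(u-u_0)=\int\mathfrak p_n(\cdot,y)u_0(y)\,dy=O(\omega_n),$$

and $\pi(u-u_0)=O(\omega_n)$. Hence $u=u_0+O(\omega_n)$, which proves regularity.

To obtain (A.12), substitute $\bar f_i=g_i-P_ig_i$. The remainder is $\sum_i(g_i-g_{i-1})(X_i)$ plus two bounded terms. ∎

**Verification of (E).** In both cases, Lemmas 6 and 7 give $\sum_{i\le n}\omega_i^+=O(n^{3/4})$ almost surely. Put $a=1/(4d+4)$ and cover $\mathcal B$ by $O(n^{da})$ cubes of side $n^{-a}$.

Apply (A.12) to the indicators of these cubes. Azuma's inequality and a union bound show that, almost surely, all their errors are $O(n^{3/4})$ uniformly. For Lipschitz $h$, the error is then $O(n^{1-a}+n^{da+3/4})\|h\|_L$, which is (E).

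This completes the proofs in Sections A.3 and A.4. By Lemma 2, (N) also holds almost surely in Case I, so Lemma 7(i) applies in both cases. For fixed bounded $f$, we conclude that

$$\sum_{i=1}^n\bar f(X_i)=M_n+O(n^{2/5})\quad\text{almost surely}. \tag{A.13}$$

Azuma's inequality gives the rate in (a). In particular, $\Sigma_n^{\langle w\rangle}$ converges to the covariance of $\pi$.

**Total variation.** Fix $J$ and put $m=n-J$. For $|f|\le1$,

$$\mathbb Ef(X_n)-\mathbb EP_m^Jf(X_m)=\sum_{i=m}^{n-1}\mathbb E\big[(P_i-P_m)P_m^{n-i-1}f(X_i)\big].$$

By (A.11), the $i$th term is at most $C\sum_{m<j\le i}\mathbb E\{\omega_j+1_{A_j}(X_i)\}$ in absolute value.

Either $X_i=X_j$, or $X_i$ is a proposal drawn after time $j$. Each such proposal falls in $A_j$ with probability at most $C\,\mathbb E\omega_j$. Since $\omega_j^+$ is bounded and tends to zero in probability, the sum tends to zero uniformly in $f$.

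Finally, $|P_m^Jf-\pi(f)|\le2(1-c_0)^J$. Letting $J\to\infty$ proves ergodicity.

### A.7 The Central Limit Theorem

Fix a bounded $f$ with $\pi(\bar f^2)>0$, and let $g_n$ and $M_n$ be as in Lemma 8. The sequence $h_n=P_ng_n^2-(P_ng_n)^2$ is regular, and $\pi(h_n)=\sigma_n^2$. Applying (A.12) to $h_n$ gives, for the predictable quadratic variation,

$$\langle M\rangle_n=\sum_{i<n}\sigma_i^2+o(n)\quad\text{almost surely}. \tag{A.14}$$

By (A.10), $\|P_ng_n\|_{L^2(\pi)}\le(1-c_0)\|g_n\|_{L^2(\pi)}$. Thus $c_0\pi(\bar f^2)/4\le\sigma_n^2\le C$.

We have not shown that $\sigma_n^2$ converges. Instead we show that its values over a long window can be predicted at the start of the window.

**Continuity of the variance.** Write $\sigma_n^2=\sigma^2(\Gamma_n)$. Suppose a sequence of parameters $\Gamma$ converges and at least one limiting component is nonsingular.

The densities of components with singular limits tend to zero in measure. Ties between distinct nonsingular limits occur on a null set, and identical limits give the same proposal covariance. Hence the proposal covariance at $x$ converges in measure on $\mathcal B$.

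It follows that $P^jf$ converges in $L^1(\pi)$ for each $j$. By the uniform geometric bound, $\sigma^2(\Gamma)$ converges. The limit depends only on the nonsingular limiting components and the limiting global covariance.

**Prediction.** Fix $T>1$, and put $m=\lfloor n/T\rfloor$ and $\rho_\infty=\lim\rho_i$. For each component, solve

$$\frac{d\hat\theta}{dt}=\rho_\infty\,\pi\big(\varphi_{\hat\theta}Z_{\hat\theta}/q_m\big),\qquad \hat\theta(0)=\theta_m^{(k)}. \tag{A.15}$$

The mean stays in $\mathcal B$, and the covariance obeys the upper bound in (A.2). For every vector $e$,

$$\Big|\frac d{dt}e^\top\hat\Sigma e\Big|\le2\|\pi/q_m\|_\infty\,e^\top\hat\Sigma e .$$

So the solution exists for all $t\ge0$. By (N), its smallest eigenvalue changes by at most a factor $C_T$ for $t\le\log(n/m)$.

Let $\hat\sigma_i^2$ be the value of $\sigma^2$ at the components $\hat\theta(\log(i/m))$ and the global covariance $\Sigma_m^{\langle w\rangle}$. It is $\mathcal F_m$-measurable and has the same deterministic bounds as $\sigma_i^2$. We claim that

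$$\max_{m\le i\le n}|\sigma_i^2-\hat\sigma_i^2|\to0\quad\text{almost surely}. \tag{A.16}$$

Fix a path satisfying (E). It suffices to prove (A.16) along subsequences with $\eta_m\to\eta^*$. Put $q^*=q_{\eta^*}$.

By (A.5), the components with positive limiting weight stay within $o(1)$ of their nonsingular limits throughout $[m,n]$. The others have $W_n^{(k)}=o(n)$. Therefore

$$\frac1n\sum_{i=m}^{n-1}\Big|\frac1{q_i(X_{i+1})}-\frac1{q^*(X_{i+1})}\Big|\to0 .$$

While the smallest eigenvalue of a component exceeds a fixed positive number, (A.1) gives

$$\theta_{i+1}-\theta_i=\frac{\rho_{i+1}}i\,\frac{\varphi_{\theta_i}(X_{i+1})Z_{\theta_i}(X_{i+1})}{q_i(X_{i+1})}+O(i^{-2}).$$

Now use (A.3) and Gronwall's inequality. Start at any time in the window at which the smallest eigenvalue exceeds a fixed $\lambda>0$. From then on, the component follows (A.15), with $q^*$ in place of $q_m$, up to a uniform error $o(1)$.

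If the component is nonsingular at $\eta^*$, this applies from time $m$. Its predicted path has the same limit, because $q_m\to q^*$ in measure.

Suppose the component is singular at $\eta^*$. The smallest eigenvalue of its predicted covariance tends to zero throughout the window. For the actual covariance, consider the first time, if any, that this eigenvalue exceeds $\lambda$. The overshoot is $o(1)$, and the comparison bounds the eigenvalue by $C_T\lambda+o(1)$ afterwards. Since $\lambda$ is arbitrary, it also tends to zero uniformly.

The continuity of $\sigma^2$ established above now proves (A.16).

**Conclusion.** Put $\hat S_n=\sum_{m\le i<n}\hat\sigma_i^2$. The variables $(M_i-M_{i-1})/\hat S_n^{1/2}$, for $m<i\le n$, form a martingale difference array bounded by a constant times $n^{-1/2}$. By (A.14) and (A.16), their conditional variances have a sum tending to one.

A martingale difference array with these two properties has an asymptotically standard normal sum (Hall and Heyde 1980, Corollary 3.1). Thus $(M_n-M_m)/\hat S_n^{1/2}\Rightarrow N(0,1)$.

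Finally, for $T\ge2$,

$$\mathbb EM_m^2\le Cn/T,\qquad \sum_{i<n}\sigma_i^2\big/\hat S_n=1+O(1/T)+o(1).$$

Letting $T\to\infty$ and using (A.13) proves the central limit theorem. ∎
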